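# Learning Almost Every Ball of Strings: A Square-Root Law for Edit Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

A correction query returns a whole string. Yet the published algorithm that learns a ball of strings under the standard edit distance needs a number of queries linear in the length $n$ of the centre and in the radius $r$. We show that corrections are polynomially more informative than this, even when an adversary chooses them. Over any fixed alphabet, almost every ball can be identified exactly, in polynomial time, from $O(\sqrt{n+r}\,\log^{7/2} n)$ corrections. For two letters and $r\ge n$, we prove that $\min(n,\sqrt r)$ is the right number of queries up to logarithmic factors. The algorithm also withstands a fallible Oracle. If each correction may be worse than the best one by $\Delta$ edits, exact identification costs only a further factor $\sqrt{\Delta+1}$, provided that $r\ge|\Sigma|n/2$.

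**Keywords:** grammatical inference, correction queries, edit distance, balls of strings, query complexity, inexact oracles

## 1. Introduction

How much can you learn from a corrector who does not want to teach you? She must replace each of your wrong strings by a nearest right one. Her answer may be thousands of letters long, but there are usually many nearest strings, and she is free to pick the least instructive. Can you force her to give away a thousand letters at once?

Becerra-Bonache, de la Higuera, Janodet and Tantini (2008) studied this game, in the framework of Angluin (1988), for the *balls of strings*. The target consists of all the strings within edit distance $r$ of a centre of length $n$. A Learner (he) submits strings, and an Oracle (she) accepts or corrects them. Their algorithm IDF_BALL finds the centre with $O(n+r)$ queries.

They asked for two more things. The first was to use far fewer queries. They achieved this by changing the metric, with an irrational substitution weight and at least three letters. The second was an algorithm that takes the errors of the Oracle into account directly. They left this as the most challenging of their closing problems.

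We reach both goals for almost all centres, with the standard edit distance and an adversarial Oracle. For instance, almost every ball with $r\le n$ is identified from about $\sqrt n$ corrections, whereas any method that uses only distances needs $\Omega(n/\log n)$ queries. The exceptional centres form a fixed set that does not depend on the Oracle. We do not claim the bound for these centres.

Section 2 discusses earlier work and the idea of the method. Section 3 contains the definitions and a lower bound. Section 4 gives the algorithm and the main result, Theorem 15. Section 5 examines the errors that can be tolerated, and Section 6 concludes.

## 2. Motivations and Related Work

### 2.1 Why Are Distances Not Enough?

Once $r$ is known, an exact correction reveals the distance from the query to the centre. Hu et al. (2023) recover a binary string from $n+2$ adaptive distance queries, and Hu et al. (2026) from $2n+2$ non-adaptive ones. Skiena and Sundaram (1995) recover a string from linearly many subsequence queries over a fixed alphabet.

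Such methods cannot be improved by more than a logarithmic factor. The distance from a given query to a string of length $n$ takes at most $2n+1$ values. Hence $\Omega(n/\log n)$ distances are needed even to identify half of the centres. To do better, the Learner must read the letters of the corrections.

### 2.2 How Can the Oracle Be Made to Talk?

The Oracle hides the centre among extra letters, but she has only $r$ of them. We make her spend them.

Suppose that the Learner has $t$ guesses for a small piece of the centre. We build a query with one slot per guess, such that every optimal alignment puts about $D$ letters of the centre into the slot of the right guess. This slot must then be long in the correction. The Oracle can lengthen other slots as decoys, but only $O(r/D)$ of them.

This budget is shared by all the places tested in one query. The Learner can therefore work on about $n/D$ pieces of length $D$ in parallel. When few pieces remain, he needs about $r/D$ slots for each, and we build them from $D$ known letters. This leads to $D\approx\sqrt{n+r}$.

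Making an optimal alignment select one alternative among many is familiar from hardness reductions (Backurs and Indyk, 2015; Bringmann and Künnemann, 2015). There, both strings are designed. Here, one of them is given and mostly unknown, so the selecting device must be assembled from the parts already learned. Long runs of a single letter will cover the unknown parts. Such runs also appear in IDF_BALL and as the guards of Hu et al. (2026).

## 3. Definitions

We fix $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$. All constants may depend on $k$, and $n$ is assumed larger than a suitable constant. We write $\lambda$ for the empty string, $|w|_a$ for the number of $a$'s in $w$, and $x\preceq w$ if $x$ is a subsequence of $w$. A *factor* of $w$ is the string $w[I]$ on a possibly empty interval $I$ of positions. Logarithms are in base 2.

We use the inequality of McDiarmid (1989). Suppose that $f$ depends on $m$ independent variables, and that changing one of them changes $f$ by at most $c$. Then each of the events $f\ge \mathbb Ef+a$ and $f\le \mathbb Ef-a$ has probability at most $\exp(-2a^2/(mc^2))$.

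### 3.1 Edit Distance and Defect

An *alignment* writes two strings one above the other, in columns that contain either a letter of each string or a single letter. A column of two equal letters is a *match*. The *cost* of the alignment is the number of other columns, and the edit distance $d$ is the minimum cost. It obeys the splitting rule

$$d(x,vv')=\min_{x=x_1x_2}\ \big(d(x_1,v)+d(x_2,v')\big).\tag{1}$$

Choose a letter $b\in\{0,1\}$, called the *blank*, and let $\|w\|=|w|-|w|_b$. The *defect* of $w$ against $x$ is

$$\delta(w,x)=d(w,x)-|w|_b+|x|_b .$$

We define the defect of an alignment in the same way from its cost. It is a sum over the columns. A match, or a column that contains a blank of $w$, contributes 0. A non-blank letter of $w$ alone in its column contributes 1. Every other column contributes 1 or 2. The next properties follow at once.

**Proposition 1** *The defect obeys the splitting rule in both arguments, and $\delta(w,x)\le\delta(w,u)+\delta(u,x)$. Moreover:*

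1. $\delta(w,x)\ge\max(0,\ |x|-|w|,\ \|w\|-\|x\|)$;
2. $\delta(w,\lambda)=\|w\|$, *and* $\delta(wa,x)\le\delta(w,x)+1$ *for every letter* $a$;
3. $\delta(b^j,x)=0$ *if* $j\ge|x|$.

We write $\delta^*(w,x)$ for the minimum defect of $w$ against a factor of $x$.

### 3.2 Balls and Typical Centres

The target is the ball $B_r(o)=\{w:d(o,w)\le r\}$, with $|o|=n$. Throughout the paper,

$$N=n+r,\qquad \theta=\frac1{1000},\qquad \varepsilon=\frac{\theta}{200},\qquad \pi=01\cdots(k-1),\qquad M=\Big\lfloor\frac{(2k+3)n}{4k}\Big\rfloor .$$

Let $g(h,\ell)$ be the expectation of $\delta^*(w,x)$ for independent uniform $w\in\Sigma^h$ and $x\in\Sigma^{2\ell}$. It does not depend on the blank.

**Definition 2 (Typical Centres)** *A string $o\in\Sigma^n$ is $L$-typical if the following conditions hold for both blanks.*

- **(T1)** *$o\preceq\pi^M$, and every factor of $o$ of length $L$ contains every letter.*
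- **(T2)** *If $|I|\ge L$, every alignment of $o[I]$ with a factor $o[J]$ of defect at most $\theta|I|$ pairs some position of $o$ with itself.*
- **(T3)** *If $\ell\ge L$ and $I,J$ are disjoint intervals with $|I|=h\le\ell$ and $|J|=2\ell$, then $|\delta^*(o[I],o[J])-g(h,\ell)|\le\varepsilon\ell$.*

Thus a long factor fits well only at its own place, and about equally badly everywhere else. Condition (T2) is related to the self-matching property of Haeupler and Shahrasbi (2017).

**Proposition 3** *There is a constant $C_0\ge1/\theta$ with the following property. Let $2^{-n^{1/4}}\le\eta\le1/2$ and $L=\lceil C_0\log(n/\eta)\rceil$. Then all but a fraction $\eta$ of $\Sigma^n$ is $L$-typical, and $g(\ell,\ell)\ge100\varepsilon\ell$ for all $\ell\ge L$.*

**Proof** In a uniformly random string, fix intervals $I$ and $J$ with $|I|=\ell$, and call their contents $w$ and $x$. We first bound the probability that they have an alignment of defect at most $\theta\ell$ that pairs no position with itself. By Proposition 1, we may assume $|x|\le2\ell$.

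Except with probability $2e^{-\theta^2\ell}$, we have $|w|_b\le\ell/k+\theta\ell$ and $|x|_b\ge|x|/k-\theta\ell$. Since $\|x\|\ge\|w\|-\theta\ell$, we get $(1-1/k)(\ell-|x|)\le3\theta\ell$, so $\ell-|x|\le6\theta\ell$. The cost of the alignment is then at most

$$\theta\ell+|w|_b-|x|_b\le3\theta\ell+(\ell-|x|)/k\le6\theta\ell .$$

Such an alignment is specified by the places and kinds of its non-matching columns. This leaves at most $\sum_{i\le6\theta\ell}\binom{2\ell}{i}3^i\le2^{\ell/4}$ possibilities. Each of them imposes at least $\ell/2$ equalities between letters. The paired positions are given by an increasing partial map without fixed points, so the equalities form a forest. They hold with probability at most $2^{-\ell/2}$. The total probability is therefore at most $3e^{-\theta^2\ell}$.

A union bound over $I$ and $J$ now gives (T2), except with probability $\eta/3$. Applied to independent strings, the same estimate gives

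$$g(\ell,\ell)\ge\theta\ell\,\big(1-3(2\ell+1)^2e^{-\theta^2\ell}\big)\ge\theta\ell/2=100\varepsilon\ell .$$

Changing one letter changes $\delta^*$ by at most 2. So each of the $O(n^4)$ instances of (T3) fails with probability at most $2e^{-\varepsilon^2L/6}$.

For (T1), embed $o$ greedily in $\pi\pi\cdots$. The successive advances are independent and uniform in $\{1,\dots,k\}$. Their sum has mean $(2k+2)n/4$, so it exceeds $kM$ with probability $e^{-\Omega(n)}$. Finally, some factor of length $L$ misses a letter with probability at most $nk(1-1/k)^L$. For $C_0$ large enough, (T1) and (T3) each fail with probability at most $\eta/3$. ■

### 3.3 Queries

A string $v\notin B_r(o)$ is at distance exactly $d(o,v)-r$ from the ball, as one sees by following a shortest sequence of edits from $o$ to $v$.

**Definition 4 ($\Delta$-Oracle)** *Let $\Delta\in\mathbb N$. On a query $v\in B_r(o)$, a $\Delta$-Oracle answers* YES. *On any other query, she returns a string $u\in B_r(o)$ of her choice such that*

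$$d(u,v)\le d(o,v)-r+\Delta .$$

Her choices may depend on the whole history and on the Learner's algorithm. The case $\Delta=0$ is the *exact* Oracle of Becerra-Bonache et al. (2008). As in their approximate model, membership is always reported correctly, and the errors concern the quality of the correction.

We first bound what can be hoped for. The next lemma adapts to the edit distance the proof of the small-subword theorem of Karandikar and Schnoebelen (2019).

Let $e(x,v)=d(x,v)-|v|+|x|$. This is the minimum, over all alignments, of the number of substitutions plus twice the number of deleted letters of $x$. It lies in $[0,2|x|]$, obeys the splitting rule, and does not increase when letters are added to $v$.

**Lemma 5** *Let $m\ge1$. If $v$ uses $j$ distinct letters, there is $K\preceq v$ with $|K|\le m+m^2+\dots+m^j$ such that $e(x,K)=e(x,v)$ whenever $|x|\le m$.*

**Proof** We use induction on $j$, the case $j=0$ being trivial. Cut $v$ from the left into shortest blocks that contain all its $j$ letters.

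If there are at least $m$ complete blocks, keep one copy of each letter from each of the first $m$. Then $e(x,K)$ and $e(x,v)$ both equal the number of positions of $x$ whose letter does not occur in $v$.

Otherwise $v=v_1a_1\cdots v_{h-1}a_{h-1}v_h$, where $h\le m$, the $a_i$ are letters, and each $v_i$ uses fewer than $j$ letters. Shorten each $v_i$ by induction. By the splitting rule, this does not change $e(x,\cdot)$. ■

**Theorem 6** *Suppose that a possibly randomized Learner knows $n$ and $r$, asks at most $q$ queries, and identifies a uniformly random centre with probability at least $1/2$ against every exact Oracle. Let $m=\min(n,\lfloor(r/2)^{1/k}\rfloor)$. Then $q=\Omega((m-1)/\log n)$.*

**Proof** Assume $m\ge2$. Write $o=xz$ with $|x|=m$, and give $z$ to the Learner.

On a query $v$ outside the ball, the Oracle takes the factorization $v=v'v''$ that minimizes $e(x,v')+e(z,v'')$, with $v''$ as short as possible. Call the two terms $e_1$ and $e_2$. By monotonicity, $v''$ is the shortest suffix of $v$ with $e(z,v'')=e_2$. Let $K$ be given by Lemma 5 for $v'$, and put

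$$\rho=d(x,K)=e_1+|K|-m\le\max(m,|K|)\le r .$$

We have $d(o,Kz)\le\rho$ and $d(Kz,v)\le|v'|-|K|+d(z,v'')$. These two bounds add up to $d(o,v)$, so both are equalities. The Oracle starts from $Kz$, performs $r-\rho$ edits along a fixed shortest path to $v$, and returns the result. This is an exact correction.

Given $z$ and $v$, the correction depends only on $(e_1,e_2)$. A query thus has at most $A=(2n+1)^2+1$ possible answers. For fixed $z$ and fixed random choices, the Learner identifies at most $A^q$ of the $k^m$ strings $x$. Hence $A^q\ge k^m/2$. ■

## 4. Identifying Balls with Few Corrections

In this section, $\eta$ and $L$ are as in Proposition 3, and $o$ is $L$-typical. The Learner knows $n$, $r$, $\Delta$ and $\eta$. We assume that

$$\Delta=0\quad\text{or}\quad r\ge kn/2.\tag{2}$$

The even integer $D$, with $L\le D\le N^{2/3}$, will be chosen in Section 4.2.

### 4.1 Technicalities

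We need two tools. The first is slow but never wrong: it tests a guess at one place of the centre. The second eliminates wrong guesses at many places with a single query.

#### 4.1.1 Testing One Guess

**Lemma 7** *If $\Delta=0$ or $|v|\le N$, two queries decide whether $o\preceq v$.*

**Proof** For any $j$, we have $o\preceq v$ iff $o\preceq va^j$ for both $a\in\{0,1\}$, because one of these letters differs from the last letter of $o$.

If $|v|\le N$, take $j=N-|v|$. A string of length $n+r$ belongs to the ball iff it has $o$ as a subsequence. If $\Delta=0$, take $j=N+1$. The correction reveals $d(o,va^j)$, which equals $|va^j|-n$ iff $o\preceq va^j$. ■

**Proposition 8** *With $O((n/D+1)\log n)$ queries, the Learner can determine the boundaries of a factorization of $o$ into* cells. *All cells have length at most $kD$, and all but the last have length at least $D$. Afterwards:*

1. *$O(1)$ queries decide whether a given string is a prefix of a given cell. In particular, a cell can be read from left to right with $O(1)$ queries per letter.*
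2. *Given $h\ge1$ distinct strings of the same length, $O(1+\log h)$ queries find the one that is a prefix of a given cell, or show that none is.*

**Proof** Let $p_i$ be the length of the longest prefix of $o$ that is a subsequence of $\pi^{iD}$. As long as $p_{i-1}<n$, the $i$-th cell $c_i$ occupies the positions $p_{i-1}+1,\dots,p_i$. The bounds on its length are clear.

By (T1) and binary search, the Learner finds the shortest suffix $S_i$ of $\pi^{\max(M-iD,0)}$ such that $o\preceq\pi^{iD}S_i$. The last cell is recognized by $S_i=\lambda$. By minimality, the longest suffix of $o$ that is a subsequence of $S_i$ is exactly the one after position $p_i$. Hence, for every $y$,

$$c_i\preceq y\iff o\preceq\pi^{(i-1)D}\,y\,S_i .$$

Let $\pi_a$ be $\pi$ without the letter $a$, and let $W_{a,j}=(\pi_a^La)^j\pi_a^L$. By (T1), a factor $x$ of $o$ satisfies $x\preceq W_{a,j}$ iff $|x|_a\le j$. Binary search therefore gives every $|c_i|_a$, and thus $|c_i|$.

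We claim that $y$ is a prefix of $c_i$ iff, for every letter $a$, the number $j_a=|c_i|_a-|y|_a$ is nonnegative and $c_i\preceq yW_{a,j_a}$. Indeed, let $x$ be the longest prefix of $c_i$ with $x\preceq y$. The condition says that $|x|_a\ge|y|_a$ for all $a$, which means $x=y$.

All the strings tested have length at most $kM+O(DL)$, and $DL=o(N)$. If $r\ge kn/2$, then $kM\le\frac{2k+3}{2k+4}N$. So Lemma 7 applies in both cases of (2). This proves the first item.

For the second, while $h\ge2$, take the longest $y$ that is a prefix of more than half of the strings, and test $ya$ for every letter $a$. If a test succeeds, keep only the strings that begin with $ya$. Otherwise, discard those that begin with $y$. At most half remain in either case. If one string is left at the end, test it. ■

#### 4.1.2 The Right Guess Has the Best Score

**Lemma 9** *Let $Y=yz$ be a factor of $o$ that ends with a non-blank letter, with $|y|\ge L$ and $|z|\le\theta|y|$. Let $T\ne Y$ begin with $y$ and have the same length as $Y$. Then*

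$$\delta^*(T,o)\ge\|T\|-\|Y\|+1 .$$

**Proof** Suppose that $T$ aligns with a factor of $o$ with defect at most $\|T\|-\|Y\|$. This is at most $|z|\le\theta|y|$. By (T2), some letter of $y$ is paired with its own position in $o$. Delete the columns up to and including that one.

What remains is an alignment of a suffix $T'$ of $T$ with a factor $x$ of $o$. Let $Y'$ be the suffix of $Y$ of length $|T'|$. Then $x$ and $Y'$ start at the same position of $o$, and $T'\ne Y'$. The remaining defect is at most $\|T'\|-\|Y'\|=|Y'|_b-|T'|_b$, so

$$d(T',x)\le|Y'|_b-|x|_b .$$

If $Y'$ is a prefix of $x$, this forces $T'=x$, hence $T'=Y'$, which is false. Otherwise $Y'=xf$ with $f\ne\lambda$, and we get $|f|\le d(T',x)\le|f|_b$. This is impossible, since $f$ ends with a non-blank letter. ■

#### 4.1.3 Ladders

We now turn this advantage, which may be a single unit, into a difference that is visible in the correction. Fix a blank $b$ and an integer $\ell$. The construction starts from the following data.

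- Two intervals of $o$ of length $D/2$, whose contents are known, with at least $D$ positions between them. We call them the *left* and *right displays*. The *span* runs from the start of the first to the end of the second.
- An unknown factor $Y=yz$ of $o$ located between the displays, called the *true string*. The prefix $y$ and the length $|z|$ are known, with $|y|\ge L$, $|z|\le\theta|y|$ and $|Y|\le\varepsilon\ell$.
- Distinct *guesses* $T_1,\dots,T_t$, where $t\ge1$ and $104\,t\ell\le D$. Each has length $|Y|$, begins with $y$ and ends with a non-blank letter. The true string need not be among them.

In particular, $\ell\ge L$ and $\varepsilon\ell\ge1$.

Mark $4t$ intervals of length $\ell$ in the left display and $3t$ in the right display, and call them *homes*. Consecutive homes of a display have $12\ell$ positions between them. Every home is at least $2\ell$ positions away from both ends of its display. This takes at most $52t\ell$ positions per display. The middle $8\ell$ positions between two consecutive homes form a *yard*.

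**Definition 10 (Ladder)** *Each home supplies one string, called a* brick. *A brick is either an* anchor, *which is the whole content of its home, or a* shim, *which is a nonempty prefix of this content.*

*From left to right, the left homes supply groups $P_1,\dots,P_t$ of four bricks each: an anchor, two shims and an anchor. The right homes supply groups $Q_1,\dots,Q_t$ of three anchors each. The* ladder *is the sequence of $8t$ strings*

$$P_1,\ T_1,\ Q_1,\ P_2,\ T_2,\ Q_2,\ \dots,\ P_t,\ T_t,\ Q_t .$$

The lengths of the shims will be set in Lemma 11. The point of the definition is that the ladder and the centre order the groups differently:

```
ladder:   P1 T1 Q1 P2 T2 Q2 P3 T3 Q3
centre:   [ P1  P2  P3 ] ...... Y ...... [ Q1  Q2  Q3 ]
```

A *placement* of a sequence of strings $w_1,w_2,\dots$ is a factorization $o=f_0x_1f_1x_2f_2\cdots$. It puts $w_i$ on the possibly empty interval occupied by $x_i$, and its *cost* is $\sum_i\delta(w_i,x_i)$. It is *short* if every $|x_i|\le2\ell$.

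A brick is *at home* if its interval meets its home. In a short placement, such a brick stays inside its display and meets no yard. A ladder is *in state $j$* if all the anchors of $P_1,\dots,P_j$ and of $Q_j,\dots,Q_t$ are at home.

Put $G=g(\ell,\ell)\ge100\varepsilon\ell$. We shall use three facts.

- **(F1)** A brick placed on its own letters costs 0. A guess placed on an empty interval costs at most $\varepsilon\ell$.
- **(F2)** In a short placement, a brick of length $h$ that is not at home costs at least $g(h,\ell)-\varepsilon\ell$.
- **(F3)** Up to four bricks can be placed in any prescribed order in a yard, each brick of length $h$ costing at most $g(h,\ell)+\varepsilon\ell$.

For (F2), the string under the brick is a factor of some window of length $2\ell$ disjoint from its home, so (T3) applies. For (F3), cut the yard into four windows of length $2\ell$ and apply (T3) to each.

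Let $A_j$ be the minimum cost of a short placement of the part $P_1,T_1,Q_1,\dots,P_j$ of the ladder in which the anchors of $P_1,\dots,P_j$ are at home. Let $B_j$ be the minimum cost of a short placement of the part $Q_j,P_{j+1},T_{j+1},\dots,Q_t$ in which the anchors of $Q_j,\dots,Q_t$ are at home. These placements lie inside the left and the right display respectively. The Learner can therefore compute $A_j$ and $B_j$ by dynamic programming, without any query.

**Lemma 11** *The Learner can choose the lengths of the shims, in polynomial time, so that $A_j+B_j+\|T_j\|$ has the same value $\kappa$ for all $j$.*

**Proof** The numbers $A_j$ do not depend on the shims. Indeed, when the two anchors of $P_i$ are at home, its shims can be placed on their own letters at no cost.

An optimal placement for $A_j$ extends to a placement for $A_{j+1}$: put $T_j$ on an empty interval, $Q_j$ in the next yard, and $P_{j+1}$ on its own letters. Conversely, removing these strings from an optimal placement for $A_{j+1}$ leaves a placement for $A_j$, and the three removed anchors of $Q_j$ were not at home. Hence $|A_{j+1}-A_j-3G|\le4\varepsilon\ell$. The required value of $B_j-B_{j+1}$ is the integer

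$$A_{j+1}-A_j+\|T_{j+1}\|-\|T_j\|\ \in\ [\,3G-5\varepsilon\ell,\ 3G+5\varepsilon\ell\,].$$

For $j=t-1,\dots,1$ in turn, we adjust the shims of $P_{j+1}$. They do not affect $B_{j+1},\dots,B_t$. The same extension and removal arguments give:

- $B_j-B_{j+1}\le2G+5\varepsilon\ell$ if both shims have length 1;
- $B_j-B_{j+1}\ge4G-4\varepsilon\ell$ if both have length $\ell$.

The required value lies between these bounds. Lengthen the shims one letter at a time. By Proposition 1, each step increases the integer $B_j$ by at most 1, so the required value is attained. The shims of $P_1$ are arbitrary. ■

From now on, all ladders are adjusted in this way.

#### 4.1.4 Many Ladders in One Query

Take $s$ ladders with disjoint spans, the same $\ell$ and the same blank. List all their strings as $w_1,\dots,w_m$, taking the ladders from left to right. The query is

$$v=b^{N+1}w_1\,b^{N+1}w_2\cdots w_m\,b^{N+1}.$$

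It is too long to belong to the ball. We call the runs $b^{N+1}$ *separators*. A separator has defect 0 against any factor of $o$. So, by the splitting rule, every placement of $w_1,\dots,w_m$ costs at least $\delta(v,o)$.

In such a placement, we call a ladder *regular* if its intervals have length at most $2\ell$, it is in some state $j$, and $T_j=Y$ whenever $Y$ is among its guesses.

**Lemma 12** *In a placement of cost $\delta(v,o)+c$, all but at most $c$ ladders are regular.*

**Proof** We make all the ladders regular in three steps. Each step lowers the cost by at least the number of ladders that it changes. Since the cost cannot fall below $\delta(v,o)$, at most $c$ ladders are changed, and the others were regular already.

*Step 1.* Every $w_i$ has length at most $\ell$. By Proposition 1, it costs more than $\ell$ on an interval longer than $2\ell$, and at most $\ell$ on an empty one. Replace every such long interval by an empty one. The placement is now short.

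*Step 2.* In each ladder, let $j$ be the largest index such that a brick of $P_j$ is at home, or $j=1$ if there is none. No brick of a group $Q_i$ with $i<j$ is at home, because it precedes $P_j$ in the ladder. Call the bricks of $P_1,\dots,P_j,Q_j,\dots,Q_t$ *chosen*. Thus no unchosen brick is at home.

Over all the ladders, the chosen bricks occur in the same order as their homes. Between two consecutive chosen anchors, the sequence contains one of the following:

- nothing, which is always the case if the anchors belong to different ladders;
- two chosen shims;
- the guess $T_j$;
- one guess and at most four unchosen bricks, in which case a yard lies between the two homes.

Consider a maximal run of $q\ge1$ consecutive chosen anchors that are not at home. Move them onto their own letters. By (F2), this saves at least $q(G-\varepsilon\ell)\ge99q\varepsilon\ell$.

We also place anew the strings in the at most $q+1$ gaps adjacent to these anchors. Chosen shims go on their own letters, guesses on empty intervals, and unchosen bricks in the yard of their gap. The at-home anchors that bound the run do not have to move. By (F1)–(F3), the cost of a chosen shim does not increase, that of a guess increases by at most $\varepsilon\ell$, and that of an unchosen brick by at most $2\varepsilon\ell$. The total increase is at most $9(q+1)\varepsilon\ell\le18q\varepsilon\ell$.

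The net saving is thus at least $q$, and at most $q$ ladders have changed. Do this for every run. Each ladder is now in some state, and lies inside its span.

*Step 3.* Suppose that a ladder is in state $j$, while $Y=T_i$ with $i\ne j$. By Lemmas 9 and 11, it costs at least

$$A_j+B_j+\delta^*(T_j,o)\ge\kappa-\|Y\|+1 .$$

Use instead the optimal placements for $A_i$ and $B_i$, with $T_i$ on the occurrence of $Y$ between the displays. This stays inside the span and costs $A_i+B_i=\kappa-\|Y\|$. ■

**Proposition 13** *From the answer to $v$, the Learner can discard guesses so that the following holds. Apart from at most $\Delta$ ladders, called* spoiled, *no ladder loses its true string. The unspoiled ladders keep at most $s+4r/D$ guesses in total.*

**Proof** Let $u$ be the answer. Write $v=v_0v_1\cdots v_{2m}$, where the even pieces are the separators. The Learner computes a factorization $u=u_0\cdots u_{2m}$ with $\sum_i d(u_i,v_i)=d(u,v)$. The *load* of a guess $v_i$ is $|u_{i-1}|+|u_{i+1}|$. He keeps exactly the guesses whose load is at least $D/2$.

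For the analysis, take a factorization $o=o_0\cdots o_{2m}$ with $\sum_id(o_i,u_i)=d(o,u)\le r$. Then

$$\sum_i\big||u_i|-|o_i|\big|\le r.\tag{3}$$

Moreover, $d(o,u)+d(u,v)\le d(o,v)+\Delta$, so

$$\sum_i\big(\delta(v_i,u_i)+\delta(u_i,o_i)\big)\le\delta(v,o)+\Delta.\tag{4}$$

The factorization of $o$ is a placement of $w_1,\dots,w_m$. Let its cost be $\delta(v,o)+c$. By the triangle inequality, the odd terms of (4) add up to at least this cost. The even terms are nonnegative, and each one with $|u_i|<|o_i|$ is at least 1. So at most $\Delta-c$ separators have $|u_i|<|o_i|$.

Call a ladder spoiled if it is not regular, or if such a separator is adjacent to one of its guesses. No separator is adjacent to two guesses. By Lemma 12, at most $\Delta$ ladders are spoiled.

Now consider an unspoiled ladder, in state $j$. The positions between its displays are covered by the three pieces of $o$ that face $T_j$ and its two separators. The middle piece has length at most $2\ell$. Hence the load of $T_j$ is at least $D-2\ell\ge D/2$, and $T_j$ is kept. By regularity, the true string is not lost.

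For any other guess, these three pieces lie between two at-home anchors with consecutive homes. Their total length is at most $14\ell\le D/4$. If this guess is kept, its two separators contribute at least $D/4$ to (3). This happens for at most $4r/D$ guesses. ■

### 4.2 The Algorithm

Put

$$E=\Delta+1,\qquad R=\sqrt{NLE}.$$

If $R\log^3n\ge n$, the Learner takes $D=2L$ and reads all the cells by Proposition 8, with $O(n)$ queries. From now on, assume $R\log^3n<n$. Then $LE\le N$, so $L\le R/E$. We take

$$D=2\lceil C_1R/E\rceil$$

for a large constant $C_1$. Note that $D=O(N^{5/8})$, so $D\le N^{2/3}$.

At any time, the Learner works on some *active* cells. Each of them is unfinished, has a known prefix of length at least $L$, and lies between two known displays. The spans of different active cells are disjoint. When there are $s\ge16E$ active cells, he sets

$$\mu=\Big\lfloor\frac{s}{16E}\Big\rfloor,\qquad \tau=\Big\lceil16+\frac{64r}{sD}\Big\rceil,\qquad \ell=\frac{L+\mu/\theta+\mu}{\varepsilon},$$

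and runs the following procedure.

**Algorithm 1** EXTEND

1. For each active cell, let $h$ be the length of its known prefix, and let $y$ be the last $\min(h,L+\mu/\theta)$ letters of this prefix. Its *goal* is the minimum of $\mu$, $\lfloor\theta h\rfloor$ and the number of its unknown letters. Its list of continuations is $Z=\{\lambda\}$.
2. Repeat the following round $2\mu$ times.
   - (a) For each cell with $|Z|\le\tau$ whose continuations are shorter than its goal, replace $Z$ by $Z\Sigma$.
   - (b) Prune all the lists with one application of Proposition 13, using blank 0 and the guesses $yz$, $z\in Z$, that do not end with 0. A cell with no such guess gets no ladder.
   - (c) Do the same with blank 1 and the guesses that end with 0.
3. For each cell, use Proposition 8 to find the right continuation in $Z$, if there is one, and append it to the known prefix.

**Lemma 14** EXTEND *uses $O(s\log n)$ queries and appends only correct letters. At least half of the active cells advance by their goal.*

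**Proof** We first check that the ladders can be built. The conditions on $y$ and on the lengths of the guesses hold by construction. A list never has more than $k\tau$ elements. Since $16E\le s\le n/D$,

$$\tau\ell=O\Big(\big(1+\tfrac r{sD}\big)\big(L+\tfrac sE\big)\Big)=O\Big(L+\frac{NL}{ED}\Big)=O(D/C_1),$$

where the implied constants do not depend on $C_1$. So $104k\tau\ell\le D$ for $C_1$ large enough.

Step 2 uses at most $4\mu$ queries. Step 3 uses $O(s\log n)$ queries and never errs.

At most $4\mu\Delta\le s/4$ cells ever have a spoiled ladder. Each of the others keeps its right continuation throughout. After each round, their lists have total size at most $2s+8r/D\le s\tau/8$. So, in each round, at most $s/8$ of them are held back by the condition $|Z|\le\tau$. Over the $2\mu$ rounds, at most $s/4$ of them are held back more than $\mu$ times. All the remaining cells reach their goal. ■

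It remains to supply the displays, which we take from cells that are already learned.

**Algorithm 2** IDF_TYPICAL_BALL

1. Cut $o$ into cells by Proposition 8. Read the first cell and the last two.
2. While some cell is unknown, perform the following *pass*.
   - (a) In each maximal run of unknown cells, activate a middle cell and read its first $L$ letters. Its displays are the $D/2$ positions just before the run and the $D/2$ positions just after it.
   - (b) While at least $16E$ cells are active, run EXTEND. A cell ceases to be active when it is finished.
   - (c) Read the remaining active cells.
3. Return the concatenation of the cells.

**Theorem 15** *Fix an alphabet of $k\ge2$ letters, and let $2^{-n^{1/4}}\le\eta\le1/2$. All but a fraction $\eta$ of the centres $o\in\Sigma^n$ have the following property. For all $r$ and $\Delta$ such that $\Delta=0$ or $r\ge kn/2$, and against every $\Delta$-Oracle, the deterministic Learner above identifies $B_r(o)$ exactly. Given $n,r,\Delta,\eta$, he runs in time polynomial in $n+r$ and asks*

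$$O\Big(\min\Big\{n,\ \sqrt{(n+r)(\Delta+1)\log(n/\eta)}\ \log^3n\Big\}\Big)$$

*correction queries.*

**Proof** By Proposition 3, it suffices to consider $L$-typical centres. The case $R\log^3n\ge n$ was treated above, so we must show that Algorithm 2 is correct and uses $O(R\log^3 n)$ queries.

Every run of unknown cells is flanked by known cells of length at least $D$. Hence the displays are known, and the spans are disjoint. By Lemma 14, every letter recorded is correct. A pass at least halves the length of every run, so there are $O(\log n)$ passes.

We have $DE=O(R)$ and $(n/D+1)L=O(R)$. So step 1 and all the executions of step 2(a) use $O(R)$ queries in total. Step 2(c) uses $O(DE)=O(R)$ queries per pass.

Within a pass, fix a power of two $\sigma$, and consider the calls of EXTEND with $\sigma/2<s\le\sigma$. They have $\mu\ge\sigma/(64E)$. When a cell advances by its goal, one of three things happens: the cell is finished, it gains $\mu$ letters, or the length of its known prefix is multiplied by at least $1+\theta/2$. During these calls, a cell can therefore advance by its goal at most

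$$F=O(DE/\sigma+\log n)$$

times. At most $\sigma$ cells take part, and each call produces more than $\sigma/4$ such advances. So there are at most $4F$ calls, and they use

$$O(F\sigma\log n)=O(DE\log n+\sigma\log^2n)$$

queries. Summing over the powers of two $\sigma<2n/D$ gives $O(R\log^2n)$ queries per pass, hence $O(R\log^3n)$ in all.

All the queries have length polynomial in $N$. They are built and decoded in polynomial time by dynamic programming. ■

### 4.3 The Square Root Is Optimal for Two Letters

Taking $\eta=1/n$ in Theorem 15 and comparing with Theorem 6, we obtain:

**Corollary 16** *Suppose that the Oracle is exact.*

- *Over any fixed alphabet, for every $r\le n$, all but a fraction $1/n$ of the centres are identified from $O(\sqrt n\,\log^{7/2}n)$ queries.*
- *Over two letters, for every $r\ge n$, identifying all but a fraction $1/n$ of the centres requires $\Omega(\min(n,\sqrt r)/\log n)$ queries, and $O(\min(n,\sqrt r\,\log^{7/2}n))$ queries suffice.*

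The first item concerns the *very good* balls of Becerra-Bonache et al. (2008). The second shows that a radius $n^\alpha$ with $1\le\alpha\le2$ costs $n^{\alpha/2+o(1)}$ queries. In the binary case, corrections are thus polynomially better than distances until the radius becomes quadratic.

With an exact Oracle, the Learner need not be told $n$ and $r$. The first stage of IDF_BALL finds them with $O(\log N)$ queries (Becerra-Bonache et al., 2008, Section 4.2).

He can also be made correct on every ball. He stops if a step is impossible or if the bound of Theorem 15 is exceeded, and he checks any output of length $n$ by Lemma 7. In case of failure, he runs IDF_BALL. For $r\le n^2$, the upper bounds of Corollary 16 then hold for the average number of queries over all centres.

## 5. Learning from a Fallible Oracle

### 5.1 Faced with Adversarial Errors

Theorem 15 assumes nothing about the errors except their size. They may be persistent, correlated between neighbouring queries, or aimed at the Learner's current guesses. They may also be large. For binary balls with $r=n$, errors of $n^{0.9}$ edits in every correction still allow exact identification from $n^{0.95+o(1)}$ queries.

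Some dependence on $\Delta$ is unavoidable.

**Theorem 17** *Suppose that a Learner identifies a uniformly random centre with probability at least $1/2$ against every $\Delta$-Oracle. Then he needs at least $m-1$ queries, where $m=\min(n,r,\lfloor\Delta/2\rfloor)$.*

**Proof** Write $o=xz$ with $|x|=m$, give $z$ to the Learner, and put $o'=0^mz$. If $v\notin B_r(o)$, then $d(o',v)>r-m$. The Oracle returns the string $u$ reached after $r-m$ edits along a fixed shortest path from $o'$ to $v$. Then $d(o,u)\le r$ and

$$d(u,v)=d(o',v)-r+m\le d(o,v)-r+2m,$$

so the answer is allowed. It does not depend on $x$. Each query thus has at most two possible answers, and we conclude as in Theorem 6. ■

Hence, for $r=\lceil kn/2\rceil$, a polynomial saving over $n$ queries is possible exactly when $\Delta\le n^{1-\Omega(1)}$.

### 5.2 Faced with Random Errors

In the experiments of Becerra-Bonache et al. (2008), the centres are random and the Oracle has no memory. Her correction is worse than the best one by $j$ edits with probability $(1-p)^jp$. Theorem 15 gives guarantees for this model when $n$ and $r$ are known. Put $J=\lceil3p^{-1}\ln n\rceil$, and recall that the Learner asks $O(n)$ queries.

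If $r\ge kn/2$, he takes $\Delta=J$. With probability $1-O(n^{-2})$, no error exceeds this value. This remains true if the answer to each string is drawn once and for all, in which case repeating a query is useless.

For an arbitrary radius and a memoryless Oracle, he repeats each query $J$ times and keeps the nearest answer. With probability $1-O(n^{-2})$, this simulates an exact Oracle throughout.

## 6. Discussion and Conclusion

For almost every ball, an Oracle can conceal only what her $r$ edits allow her to cover. A Learner who reuses the known parts of the centre can exhaust this budget at many places at once. This gives a square-root number of queries for the standard edit distance, and the errors of the Oracle spoil only as many places as they have edits. The result is asymptotic: our constants are large, and we have not tried to make the algorithm practical.

The main question left open is the worst case. Ladders rely on (T3), which fails for centres with long approximate repetitions. We do not know whether every ball with $r\le n$ can be learned from $n^{1-\Omega(1)}$ corrections.

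A second question concerns the remaining gaps for typical centres. Our bounds do not match for three or more letters, nor for radii much smaller than $n$.

A third question is the exact price of errors. For two letters and $r=n$, it lies between $\sqrt n+\Delta$ and $\sqrt{n(\Delta+1)}$ queries for $\Delta\le n$, up to logarithmic factors.
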